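\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newcommand{\prob}{\stackrel{P}{\longrightarrow}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbz}{{\mathbb Z}}
\newcommand{\bbt}{{\mathbb T}}
\newcommand{\vep}{\varepsilon}
\newcommand{\ii}{{\rm i}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cS}{{\mathcal S}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\def\E{{\rm E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Threshold exponents for positive mean Gaussian matrices]
{Threshold exponents for the largest eigenvalue of positive mean Gaussian matrices}
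\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 60B20. Secondary 60G15.}
\keywords{Gaussian process, random matrices, largest eigenvalue, phase transition}

\begin{abstract}
Consider an $N\times N$ matrix obtained by symmetrizing a stationary Gaussian field whose covariance kernel is absolutely summable with a non-zero sum. Chakrabarty, Hazra and Podder showed that a fixed positive mean makes the centered largest eigenvalue asymptotically normal, with no scaling. This note studies how far the mean $\theta_N$ can be lowered. For every such kernel, normality is proved when $\sqrt N\theta_N$ has a limit above an explicit critical value. That value can be zero: the exponents $\nu$ for which some kernel has its threshold at $\theta_N\asymp N^{-\nu}$ are exactly those in $[1/2,1]$. If the absolute tail sums of the kernel are $O(n^{-1/2}\log^{1/2}n)$, then $\nu=1/2$. With any larger power of the logarithm, there is a kernel for which normality holds for all non-negative means, including zero.
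\end{abstract}
\maketitle

\section{Introduction}
A positive mean changes the nature of the largest eigenvalue of a Wigner matrix. F\"uredi and Koml\'os \cite{FK} showed that it produces normal fluctuations of order one, whereas a centered matrix has Tracy--Widom fluctuations of order $N^{-1/6}$. The change takes place when the mean is a specific multiple of $N^{-1/2}$ (\cite{FP}), an instance of the transition discovered in \cite{BBP}. For independent entries with a variance profile, normality is proved in \cite{BCH} for means exceeding $N^{-1/2}$ by a power of $\log N$. For correlated Gaussian entries, outliers are located to first order in \cite{BCSV}, and the Tracy--Widom law for centered matrices is obtained in \cite{AC} under polynomial decay of correlations with exponent above $2$. Uniformly small correlations are treated in \cite{BMP}, where the unscaled normal limit is proved for means much larger than $N^{-1/4}$.

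The result relevant to this note is that of Chakrabarty, Hazra and Podder \cite{CHP}. Let $A_N$ be the symmetrization of a stationary Gaussian field with a fixed mean $\theta>0$, whose covariance kernel $R$ is absolutely summable with a non-zero sum. Then, for an explicit $\alpha$, the largest eigenvalue satisfies
\begin{equation}\label{eq.CHP}
\lambda_1(A_N)-2N\theta\Rightarrow N(\alpha,\sigma^2),\qquad\sigma^2=4\sum_{i,j}R(i,j).
\end{equation}
The question addressed here is how small $\theta=\theta_N$ may be, under the same assumption, if normal fluctuations of order one are to survive. The independent case suggests the answer $N^{-1/2}$. A large multiple of $N^{-1/2}$ is indeed shown to suffice for every kernel. However, every power between $N^{-1}$ and $N^{-1/2}$ turns out to be the threshold of some kernel, and some kernels have no threshold at all. The decay of the tail sums of $R$ which forces the classical answer is identified, including the power of the logarithm.

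In the examples, the spectral density has sharp peaks, and a few Fourier modes govern the top of the spectrum of the noise. One leading mode gives a normal limit, while several tied modes give the largest eigenvalue of a Gaussian matrix of fixed size. The mean therefore does not have to create a macroscopic outlier. It only has to put a single mode in the lead.

The partial localization behind this was found by Lee and Schnelli \cite{LS} for Wigner matrices with an added diagonal matrix. Its effect on the overlap of an outlier with a spike is discussed in \cite{BBCR}. The role of H\"older exponent $1/2$ for the associated quadratic vector equation is due to Ajanki, Erd\H os and Kr\"uger \cite{AEK}.

\medskip\noindent
{\bf Outline:} Section \ref{sec:setup} describes the model and states the results (Theorems \ref{t1}--\ref{t3}). They are proved in Section \ref{sec:proof}.

\section{The set-up}\label{sec:setup}
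Let $(X_{ij}:i,j\in\bbz)$ be a centered stationary Gaussian process, and $R(i,j)=\Cov(X_{00},X_{ij})$. Given $\theta_N\ge0$, define
\[
A_N(i,j)=X_{ij}+X_{ji}+2\theta_N,\qquad1\le i,j\le N.
\]
The assumption of \cite{CHP} is imposed on all kernels below, including the examples.

\medskip\noindent\textbf{Assumption.} $\sum_{i,j}|R(i,j)|<\infty$ and $\sum_{i,j}R(i,j)\ne0$.
\medskip

Write $\lambda_1=\lambda_1(A_N)$. Its variance is bounded in $N$, so the property of having normal fluctuations of order one is
\begin{equation}\tag{FK}\label{FK}
\liminf_{N\to\infty}\Var(\lambda_1)>0\quad\text{and}\quad
\frac{\lambda_1-\E\lambda_1}{\sqrt{\Var(\lambda_1)}}\Rightarrow N(0,1).
\end{equation}
Say that $R$ has \emph{threshold exponent} $\nu$ if \eqref{FK} holds whenever $N^\nu\theta_N\to\infty$, and fails whenever $N^\nu\theta_N\to0$. The main result identifies the possible exponents.

\begin{theorem}\label{t1}
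A real number $\nu$ is the threshold exponent of some kernel if and only if $1/2\le\nu\le1$. For $1/2<\nu\le1$, the kernel can be chosen so that, whenever $N^\nu\theta_N\to0$, a subsequence of $\lambda_1-\E\lambda_1$ converges to a law which is neither degenerate nor normal.
\end{theorem}

Some notation is needed for the other two results. Integrals over $\bbt=\bbr/2\pi\bbz$ are with respect to the uniform probability measure. Put
\begin{gather*}
K(a,b)=R(a,b)+R(b,a),\qquad s(x,y)=\sum_{a,b}K(a,b)e^{\ii(ax-by)},\\
Sf(x)=\int s(x,y)f(y)\,dy.
\end{gather*}
The function $s$ is continuous, symmetric and non-negative, and $s(0,0)=\sigma^2/2>0$. Define functions $c_p\ge0$ on $\bbt$ by
\[
c_0=1,\qquad c_1=0,\qquad c_p=\sum_{i+j=p-2}(Sc_i)c_j\quad(p\ge2).
\]
Let $z_+=\limsup_p\|c_p\|_\infty^{1/p}$, which is at most $2\|s\|_\infty^{1/2}$ by comparison with the Catalan numbers. For $z>z_+$, the function $m=m_z=\sum_pc_pz^{-p-1}$ is continuous and positive, and solves the quadratic vector equation
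\begin{equation}\label{eq.qve}
1/m+Sm=z.
\end{equation}
Finally, set
\[
t_N=2\sqrt N\theta_N,\qquad t_c=\lim_{z\downarrow z_+}\frac1{m_z(0)}\in[0,\infty).
\]

\begin{theorem}\label{t2}
If $t_N\to t\in(t_c,\infty]$, then $\lambda_1-\E\lambda_1\Rightarrow N(0,\sigma_t^2)$ and \eqref{FK} holds. Here $\sigma_\infty^2=\sigma^2$, and for finite $t$,
\[
\sigma_t^2=\frac{2\sum_{k\ge0}B^ks_0(0)}{\big(\sum_{k\ge0}B^k1(0)\big)^2}\in(0,\infty),
\]
where $s_0=s(\cdot,0)$, $Bf=S(m_z^2f)$, and $z>z_+$ solves $m_z(0)=1/t$.
\end{theorem}

\begin{theorem}\label{t3}
Let $\bar R(n)=\sum_{|i|+|j|>n}|R(i,j)|$.
\begin{enumerate}[(a)]
\item If $\bar R(n)=O(n^{-1/2}\log^{1/2}n)$, then $t_c>0$, and $\Var(\lambda_1)\to0$ whenever $\limsup t_N<t_c$. In particular, the threshold exponent is $1/2$.
\item For every $\gamma>1/2$, there is a positive kernel with $\bar R(n)=O(n^{-1/2}\log^\gamma n)$ for which \eqref{FK} holds for every sequence $\theta_N\ge0$.
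\end{enumerate}
\end{theorem}

\begin{remark}
For independent entries with $s\equiv1$, one gets $t_c=1$ and the familiar variance $\sigma_t^2=2(1-t^{-2})$. The case $t=\infty$ agrees with \eqref{eq.CHP}.
\end{remark}

\begin{remark}
The kernel in Theorem \ref{t3}(b) has a spectral density bounded away from zero. Taking $\theta_N=0$ shows that absolute summability, even with this extra property, does not imply Tracy--Widom fluctuations for the centered matrix.
\end{remark}

\section{The proofs}\label{sec:proof}
Six lemmas are needed. The first two concern arbitrary kernels, and the others prepare the examples. Below, $c$ and $C$ are positive constants which may change from line to line, and whp means with probability tending to one. All arguments remain valid along subsequences.

Let $W=A_N-\E A_N$, $H=N^{-1/2}W$ and $u=N^{-1/2}\one$, so that
\[
N^{-1/2}A_N=H+t_Nuu'.
\]
Let $T(f)$ be the $N\times N$ Toeplitz matrix with entries $\int f(x)e^{-\ii(j-k)x}dx$, and let $U_a=T(e^{\ii a\cdot})$. Since
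\begin{equation}\label{eq.cov}
\Cov(W_{ik},W_{jl})=K(i-j,k-l)+K(i-l,k-j),
\end{equation}
the covariance matrix of the entries of $W$ has bounded norm, and for $x,y\in\bbr^N$,
\begin{equation}\label{eq.C}
\cC(x,y):=\Cov(x'Wx,y'Wy)=2\sum_{a,b}K(a,b)(x'U_ay)(x'U_by).
\end{equation}
By Gaussian concentration, $\lambda_1-\E\lambda_1$ is sub-Gaussian uniformly in $N$. Hence \eqref{FK} holds if and only if all its subsequential limits are non-degenerate normal laws. Concentration and \cite[Lemma 3.1]{CHP} also show that each moment of $\|H\|$ is bounded.

For $0\le\rho\le1$, put $\tilde H=\rho H+\sqrt{1-\rho^2}H_1$, where $H_1$ is an independent copy of $H$. Let $v$ and $\tilde v$ be unit top eigenvectors of $H+t_Nuu'$ and $\tilde H+t_Nuu'$. The first lemma is the approach of Chatterjee \cite{C1,C2} to normal approximation and superconcentration.

\begin{lemma}\label{l1}
Suppose that $\cC(v,\tilde v)\prob\Gamma(\rho)$, a constant, for each $0<\rho<1$. Then $\Var(\lambda_1)\to\int_0^1\Gamma$ and $\lambda_1-\E\lambda_1\Rightarrow N(0,\int_0^1\Gamma)$.
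\end{lemma}

\begin{proof}
Write $W=\sum_ig_iW_i$ with independent standard normal $g_i$ and deterministic $W_i$. Then $F=\lambda_1-\E\lambda_1$ is Lipschitz in $(g_i)$, with gradient $(v'W_iv)_i$ almost everywhere. For smooth $f$ with bounded derivative, the Gaussian covariance identity gives
\[
\E[Ff(F)]=\int_0^1\E\big[f'(F)\,\cC(v,\tilde v)\big]d\rho=\E[f'(F)]\int_0^1\Gamma+o(1),
\]
because $\cC$ is bounded on unit vectors. The choice $f(x)=x$ gives the variance, and Stein's characterization identifies every subsequential limit.
\end{proof}

The next lemma uses Theorem 2.1 of \cite{BBV}, combined with Lehner's formula (Lemma 2.4 there, after adding a large multiple of the identity), in the following form. Let $Y_0$ be a centered symmetric $d\times d$ Gaussian matrix with $\|\E Y_0^2\|=O(1)$, whose entries have a covariance matrix of norm $O(1/d)$. Then, for deterministic Hermitian $Y_1$ and $M$ with $M$ positive definite,
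\begin{equation}\label{eq.BBV}
\lambda_1(Y_0+Y_1)\le\lambda_1\big(M^{-1}+Y_1+\E[Y_0MY_0]\big)+o_p(1),\qquad d\to\infty.
\end{equation}

\begin{lemma}\label{l2}
Both $\lambda_1(H)$ and $\|H\|$ converge in probability to $z_+$, and $z_+>0$. Fix $z>z_+$, and let $m=m_z$ and $Bf=S(m^2f)$. Then $B$ has spectral radius less than $1$ on $C(\bbt)$, and $f\mapsto mS(mf)$ has norm at most $1$ on $L^2(\bbt)$. Moreover, $u'(z-H)^{-1}u\prob m(0)$, and for $f\in C(\bbt)$,
\begin{equation}\label{eq.two}
u'(z-H)^{-1}T(f)(z-\tilde H)^{-1}u\prob m(0)^2\sum_{k\ge0}\rho^kB^kf(0).
\end{equation}
\end{lemma}

\begin{proof}
Let $e_x=N^{-1/2}(e^{-\ii jx})_{j\le N}$, so that $e_0=u$. Say that a norm-bounded sequence of deterministic matrices $M$ has \emph{symbol} $f\in C(\bbt)$ if $\|Me_x-f(x)e_x\|\to0$ for each $x$. Approximation by trigonometric polynomials shows that $T(f)$ has symbol $f$. Symbols respect sums, products and bounded inverses, and $N^{-1}\Tr M=\int e_x^*Me_x\,dx\to\int f$. By \eqref{eq.cov},
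\[
\cS[M]:=\E[HMH]=\frac1N\sum_{a,b}K(a,b)\big\{\Tr(U_{-b}M)U_a+U_aM'U_b\big\}.
\]
Therefore
\begin{equation}\label{eq.S}
\|\cS[M]-T(Sf)\|\to0\quad\text{if $M$ has symbol $f$.}
\end{equation}

Let $M_{p,q}=H^pT(f)\tilde H^q$. By the Poincar\'e inequality, $x^*M_{p,q}y$ has variance $O(1/N)$, uniformly over vectors of norm at most one. Extending the linear map $\cS$ to random arguments, it follows that $\E\|\cS[M_{p,q}]-\cS[\E M_{p,q}]\|^2\to0$. For $p\ge1$, Gaussian integration by parts in the first factor gives
\[
\E M_{p,q}=\sum_{i+j=p-2}\E\big[\cS[H^i]M_{j,q}\big]+\rho\sum_{i+j=q-1}\E\big[\cS[M_{p-1,i}]\tilde H^j\big].
\]
By induction, first with $f=1$ and $q=0$, $\E H^p$ has symbol $c_p$ and $\E M_{p,q}$ has symbol $c_{p,q}$, where $c_{0,q}=fc_q$ and
\begin{equation}\label{eq.rec}
c_{p,q}=\sum_{i+j=p-2}(Sc_i)c_{j,q}+\rho\sum_{i+j=q-1}(Sc_{p-1,i})c_j.
\end{equation}
In particular, $e_x^*M_{p,q}e_x\prob c_{p,q}(x)$.

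Apply \eqref{eq.BBV} with $M=T(1/m)^{-1}$. By \eqref{eq.qve} and \eqref{eq.S}, $\lambda_1(H)\le z+o_p(1)$ for every $z>z_+$. On the other hand, $\|H\|^p\ge c_p(x)-o_p(1)$ for all $p$ and $x$. Since $H$ and $-H$ have the same law, concentration gives $\|H\|-\lambda_1(H)\prob0$. Both thus tend to $z_+$, and $z_+^2\ge c_2(0)>0$.

It follows that $|c_{p,q}|\le\|f\|_\infty z_+^{p+q}$, and that the Neumann series of the resolvents converge geometrically whp. This gives the limit $m(0)$, and shows that the left side of \eqref{eq.two} tends to $n(0)$, where $n=\sum c_{p,q}z^{-p-q-2}$. Summing \eqref{eq.rec} yields $zn=fm+(Sm)n+\rho(Sn)m$. In other words, $h=n/m^2$ solves
\[
h=f+\rho Bh.
\]
For $f=1$ and $\rho=1$, this produces a continuous $h_1\ge1$ with $Bh_1=h_1-1\le(1-\|h_1\|_\infty^{-1})h_1$. The positive operator $B$ therefore has spectral radius less than $1$, and \eqref{eq.two} follows. The $L^2$ bound is Schur's test with the function $mh_1$.
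\end{proof}

Let $\cG_k$ denote a $k\times k$ GOE matrix, with variance $1$ off the diagonal and $2$ on it. Put
\[
G=N^{-1/2}\cG_N,\qquad\delta_N=\sqrt{\frac{\log N}N},\qquad\psi(w,\tau)=\frac{w^2\tau}{w-\tau}.
\]
The function $\psi$ is convex in $w>\tau$, with $\partial_w\psi=\tau-\tau^3/(w-\tau)^2$. In the next two lemmas, $D$ is a deterministic symmetric matrix with eigenvalues $2\ge\tau_1\ge\dots\ge\tau_N\ge1/4$, and $Y=D^{1/2}GD^{1/2}$. By orthogonal invariance, $D$ may be taken to be $\diag(\tau_j)$.

\begin{lemma}\label{l3}
$\lambda_1(Y)=z_*+O_p(\delta_N)$, where
$z_*=\big(\min_{w>\tau_1}N^{-1}\sum_j\psi(w,\tau_j)\big)^{1/2}$.
\end{lemma}

\begin{proof}
For real $b_1,\dots,b_N$, put
\[
\Lambda=\min_{\zeta>-\min_jb_j}\Big\{\zeta+\frac1N\sum_j\frac1{\zeta+b_j}\Big\}.
\]
The main step is to show that, for large $N$,
\begin{equation}\label{eq.edge}
\Lambda-12\delta_N\le\E\lambda_1(G-\diag(b))\le\Lambda.
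\end{equation}
The upper bound is the usual Sudakov--Fernique comparison of $x'Gx$ with $2N^{-1/2}g'x$ on the unit sphere, where $g$ is standard normal. Indeed, $2N^{-1/2}g'x-\sum b_jx_j^2\le\zeta+N^{-1}\sum g_j^2/(\zeta+b_j)$.

For the lower bound, let $z=\E\lambda_1(G-\diag(b))+10\delta_N$ and
\[
\Omega=\{z+\diag(b)-G\succeq\delta_N\},\qquad Q=(z+\diag(b)-G)^{-1}.
\]
Concentration gives $P(\Omega^c)\le N^{-20}$. Define $\Omega_j\supset\Omega$ and $Q_j$ in the same way after deleting row and column $j$, and let $G_j$ be column $j$ of $G$ without its diagonal entry. On $\Omega$,
\[
\frac1{Q_{jj}}=z+b_j-\frac{\Tr Q_j}N-\xi_j,\qquad
\xi_j=G_{jj}+G_j'Q_jG_j-\frac{\Tr Q_j}N.
\]
By independence, $\E[\xi_j;\Omega_j]=0$ and $\E[\xi_j^2;\Omega_j]\le4$, so $|\E[\xi_j;\Omega]|\le2N^{-10}$. Interlacing gives $\Tr Q-\Tr Q_j\le1/\delta_N\le N\delta_N$ on $\Omega$. With $q=\E[N^{-1}\Tr Q\mid\Omega]$ and $\zeta=z-q+2\delta_N$, therefore,
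\[
0<\E[1/Q_{jj}\mid\Omega]\le\zeta+b_j.
\]
Jensen's inequality yields $q\ge N^{-1}\sum(\zeta+b_j)^{-1}$. Hence $\Lambda\le\zeta+q=z+2\delta_N$, which proves \eqref{eq.edge}.

Now take $b_j=z_*/\tau_j$. The expression defining $\Lambda$ is positive for $\zeta\ge0$. At $\zeta=-z_*/w$ with $w>\tau_1$, it equals $(N^{-1}\sum\psi(w,\tau_j)-z_*^2)/(z_*w)$. Thus $\Lambda=0$ and $\lambda_1(G-z_*D^{-1})=O_p(\delta_N)$. The function $z\mapsto\lambda_1(G-zD^{-1})$ has slope at most $-1/2$ and vanishes at $\lambda_1(Y)$, so the claim follows.
\end{proof}

\begin{lemma}\label{l4}
Fix $k\ge1$ and put $\Psi_N(w)=N^{-1}\sum_{j>k}\psi(w,\tau_j)$. Suppose that
\begin{equation}\label{eq.cluster}
\tau_1\to1,\qquad\tau_1-\tau_k+\delta_N=o(\tau_1-\tau_{k+1}),\qquad\liminf\Psi_N'(\tau_1)>0.
\end{equation}
Suppose also that $\sqrt N(\tau_1-\tau_j)\to d_j\in[0,\infty]$ for $j\le k$, and that exactly $l$ of the $d_j$ are finite. Then every subsequential limit of $\sqrt N(\lambda_1(Y)-\E\lambda_1(Y))$ is the law of
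\begin{equation}\label{eq.law}
b+\lambda_1\big(a_1\cG_l-a_2\diag(d_1,\dots,d_l)\big)
\end{equation}
for some $b\in\bbr$ and $a_1,a_2>0$. This law is non-degenerate, and it is normal if and only if $l=1$.
\end{lemma}

\begin{proof}
Choose $\eta\to0$ with $\tau_1-\tau_k+\delta_N\ll\eta\ll\tau_1-\tau_{k+1}$, and put $w_i=\tau_1-i\eta$. The last condition in \eqref{eq.cluster} implies $N^{-1}\sum_{j>k}(\tau_1-\tau_j)^{-2}=O(1)$. Consequently, $\Psi_N$ and $\Psi_N'$ lie between positive constants on $[w_3,w_0]$, and $\Psi_N$ increases on $[w_3,\infty)$.

Let $z_0=\lambda_1(Y)$. For $i=1,2,3$, let $z_i$ be the same eigenvalue after each of $\tau_1,\dots,\tau_k$ is replaced by $w_i$. For $0\le i\le3$, the corresponding minimum in Lemma \ref{l3} is at least $\Psi_N(w_i)$. Taking $w=w_i+N^{-1/2}$ shows that it is at most $\Psi_N(w_i)+O(N^{-1/2})$. Hence $z_i=\Psi_N(w_i)^{1/2}+O_p(\delta_N)$, and
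\begin{equation}\label{eq.sep}
c\eta\le z_i-z_{i+1}\le C\eta\quad\text{whp},\qquad i=0,1,2.
\end{equation}
Put $\bar z=\E z_0=z_0+O_p(N^{-1/2})$.

Separate the first $k$ coordinates by writing
\[
G=\begin{pmatrix}G_0&\Xi'\\ \Xi&G_1\end{pmatrix},\qquad D=D_0\oplus D_1,\qquad Y_1=D_1^{1/2}G_1D_1^{1/2}.
\]
Note that $\lambda_1(Y_1)\le z_3$. Define
\begin{gather*}
Q(z)=(zD_1^{-1}-G_1)^{-1}=D_1^{1/2}(z-Y_1)^{-1}D_1^{1/2},\\
Q=Q(\bar z),\qquad\Pi=QD_1^{-1}Q,\qquad p=N^{-1}\Tr\Pi.
\end{gather*}
By \eqref{eq.sep}, whp $Q^{-1}\succeq c\eta$, and so $\|Q\|=o(\sqrt N)$. Schur complements give, whp,
\begin{align}
\lambda_1\big(G_0+\Xi'Q(z_0)\Xi-z_0D_0^{-1}\big)&=0,\label{eq.schur0}\\
\lambda_1\big(G_0+\Xi'Q(z_i)\Xi\big)&=z_i/w_i,\qquad i=1,2.\label{eq.schur1}
\end{align}

The first task is to bound $p$. Since $\bar z>z_1$ whp, the resolvent identity gives $Q(z_2)-Q(z_1)\succeq(z_1-z_2)\Pi$. By \eqref{eq.sep} and \eqref{eq.schur1}, the smallest eigenvalue of $\Xi'\Pi\Xi$ is then at most $C$ whp. Given $G_1$, this matrix has mean $pI$, and its entries have variance at most $2p\|\Pi\|/N=o(p)$. Therefore
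\[
p\le C\text{ and }\Tr Q^2\le CN\text{ whp},\qquad\Xi'\Pi\Xi=pI+o_p(1).
\]

The set of $G_1$ for which $Q^{-1}\succeq c\eta$ and $\Tr Q^2\le CN$ is convex. On it, the gradient of $N^{-1}\Tr Q$ has Hilbert--Schmidt norm $O(\|Q\|/\sqrt N)=o(1)$. The gradients of $p$ and $N^{-1}\Tr Q^2$ have norm $O(\|Q\|^2/\sqrt N)=o(\sqrt N)$. Apply Gaussian concentration to Lipschitz extensions of these functions. It shows that $N^{-1}\Tr Q$ is deterministic up to $o_p(N^{-1/2})$, and that $p$ and $N^{-1}\Tr Q^2$ are deterministic up to $o_p(1)$.

Pass to a subsequence along which $\bar z$, $p$ and $N^{-1}\Tr Q^2$ converge to constants, and call the last one $\chi$. Condition on $G_1$ and diagonalize $Q$. Since $\|Q\|=o(\sqrt N)$, Lindeberg's theorem gives
\[
V:=\sqrt N\big(G_0+\Xi'Q\Xi-N^{-1}(\Tr Q)I\big)\Rightarrow\sqrt{1+\chi}\,\cG_k.
\]
As $z_0-\bar z=o_p(\eta)$, the resolvent identity also gives
\[
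\Xi'Q(z_0)\Xi=\Xi'Q\Xi-(z_0-\bar z)pI+o_p(N^{-1/2}).
\]
Substituting in \eqref{eq.schur0} and using $D_0\to I$,
\[
(1+p)\sqrt N(z_0-\bar z)=b_N+\lambda_1\big(V-\bar z\sqrt N(D_0^{-1}-\tau_1^{-1})\big)+o_p(1),
\]
where $b_N$ is deterministic, and is bounded by tightness. Coordinates with $d_j=\infty$ drop out in the limit, which proves \eqref{eq.law}.

If $l=1$, this law is normal. Let $l\ge2$, and call the variable \eqref{eq.law} $Z$. A largest eigenvalue dominates every diagonal entry, so as $x\to\infty$,
\[
P(Z>a_1x)\ge e^{-(1+o(1))x^2/4},\qquad P(Z<-a_1x)\le e^{-(1+o(1))x^2/2}.
\]
Thus $Z$ is neither constant nor normal.
\end{proof}

The examples can now be defined. Fix $\gamma>1/2$ and $0<\beta<1/2$, and put $\vep_N=N^{-1/2}\log^\gamma N$. Consider the normalized Fej\'er kernels
\[
F_n(x)=\Big(\frac{\sin(nx/2)}{n\sin(x/2)}\Big)^2=\sum_j\frac1n\Big(1-\frac{|j|}n\Big)_+e^{\ii jx}.
\]
For an integer $L\ge2$, let $\Phi=\sum_{k\ge1}\omega_kF_{2^kL}$, where the weights $\omega_k$ sum to one and are proportional to $k^\gamma2^{-k/2}$. Define $\Phi_\beta$ likewise, with weights proportional to $2^{-\beta k}$. Set
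\begin{gather*}
\phi_1(x)=\tfrac14+\tfrac34\Phi(x),\qquad\phi_2(x)=\tfrac14+\tfrac34\Phi(2x),\\
\phi_3(x)=1-\tfrac34\big(1-\Phi(2x+\pi)\big)\big(1-\Phi_\beta(2x)\big).
\end{gather*}
Let $\phi$ be any of these three functions. It is even, satisfies $1/4\le\phi\le1=\phi(0)$, and has absolutely summable Fourier coefficients $r(j)$. Therefore
\[
R(i,j)=\tfrac12r(i)r(j)
\]
is a covariance kernel satisfying the assumption, with $s(x,y)=\phi(x)\phi(y)$. By \eqref{eq.cov}, one may take $H=T^{1/2}GT^{1/2}$, where $T=T(\phi)$. For $y\in\bbr^N$, write
\[
\hat y(x)=\sum_jy_je^{\ii jx},\qquad\cE(y)=y'(I-T)y=\int(1-\phi)|\hat y|^2,
\]
and let $\mu_N=1-\lambda_1(T)$ be the minimum of $\cE$ over unit vectors.

\begin{lemma}\label{l5}
If $L$ is large enough, then the following hold.
\begin{enumerate}[(a)]
\item $\int(1-\phi)^{-2}<\infty$, and $\Psi(w):=\int\psi(w,\phi)$ satisfies $\Psi'(1)>0$.
\item For each $C$, the set $\{1-\phi\le C\vep_N\}$ has measure $O(1/N)$.
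\item $\mu_N=O(\vep_N)$. If $\phi=\phi_3$, then also $\cE(u)=O(N^{-\beta})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|x|\le\pi$, the bound $F_n(x)\le\pi^2/(nx)^2$ gives
\begin{equation}\label{eq.peak}
1-\Phi(x)\ge\tfrac34\ \text{ if }|x|\ge\frac\pi L,\qquad
1-\Phi(x)\ge\tfrac34\omega_k\ \text{ if }|x|\ge\frac{2\pi}{2^kL}.
\end{equation}
The same holds for $\Phi_\beta$ with its own weights, which are at least $c\omega_k$. At every point, one of the two factors in $\phi_3$ is at least $3/4$. Taking $2^k$ to be about a small multiple of $N$ proves (b).

By \eqref{eq.peak}, $1-\phi\ge(3/4)^3$ outside a set of measure $O(1/L)$. The integral of $(1-\phi)^{-2}$ over that set is at most
\[
\frac CL\sum_k2^{-k}\omega_k^{-2}\le\frac CL\sum_kk^{-2\gamma}=O(1/L).
\]
As $L\to\infty$, $\phi\to1/4$ almost everywhere. Hence $\Psi'(1)\to\partial_w\psi(1,1/4)=2/9$, proving (a).

For $d=1,2$, the Fourier series of $F_n$ shows that $u'T(1-F_n(d\,\cdot))u\le\min(1,2n/N)$. Summing against the weights gives $O(\vep_N)$ for $\Phi$ and $O(N^{-\beta})$ for $\Phi_\beta$. This proves (c) for $\phi_1$ and $\phi_2$. For $\phi_3$, bound $1-\phi_3$ by either factor, and use the test vectors $e_{\pi/2}$ and $u$ respectively.
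\end{proof}

Fix such an $L$. The last lemma reduces \eqref{FK} to a question about the deterministic matrices
\[
D_\kappa=T+\kappa\,T^{1/2}uu'T^{1/2},\qquad\kappa\ge0.
\]

\begin{lemma}\label{l6}
For each of the three kernels, $t_c=0$. If $t_N\to0$, there is a deterministic $\kappa=(1+o(1))t_N/z_+$ with the following property. Put
\[
g_N=\sqrt N\big(\lambda_1(D_\kappa)-\lambda_2(D_\kappa)\big).
\]
Every subsequential limit of $\lambda_1-\E\lambda_1$ is non-degenerate. It is normal if $g_N\to\infty$ along the subsequence, and is not normal if $g_N$ is bounded along it.
\end{lemma}

\begin{proof}
The empirical spectral distribution of $T$ converges to the law of $\phi$, since $T^p$ has symbol $\phi^p$. Lemmas \ref{l2} and \ref{l3} thus give $z_+^2\le\Psi(w)$ for all $w>1$, and so $z_+^2\le\Psi(1)$. For $z>z_+$, put $w=z/\int\phi m_z$. Equation \eqref{eq.qve} says that $1/m_z=z(1-\phi/w)$, whence $w>1$ and $z^2=\Psi(w)$. By convexity and Lemma \ref{l5}(a), $\Psi$ is strictly increasing on $[1,\infty)$. Hence $w\to1$ as $z\downarrow z_+$, and $t_c=0$.

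Let $t_N\to0$, and put $\hat z=N^{-1/2}\lambda_1$ and $\hat\kappa=t_N/(\hat z-t_N)$. Then $\hat z\prob z_+>0$, and whp
\[
T^{-1/2}(\hat z-N^{-1/2}A_N)T^{-1/2}=\hat zD_{\hat\kappa}^{-1}-G.
\]
This matrix is non-negative definite and singular, so $\hat z=\lambda_1(D_{\hat\kappa}^{1/2}GD_{\hat\kappa}^{1/2})$. Take $\kappa=t_N/(\E\hat z-t_N)$. Then $\hat\kappa-\kappa=o_p(N^{-1/2})$. The matrix square root is Lipschitz on $\{D\succeq1/4\}$, and therefore
\[
\lambda_1=\sqrt N\lambda_1(D_\kappa^{1/2}GD_\kappa^{1/2})+o_p(1).
\]
Both eigenvalues are uniformly sub-Gaussian about their means, so their means differ by $o(1)$. It remains to verify the hypotheses of Lemma \ref{l4} for $D_\kappa$ along a further subsequence of any given subsequence.

Let $\tau_j$ and $\tau_j^0$ be the eigenvalues of $D_\kappa$ and $T$. Then $\tau_j^0\le\tau_j\le\tau_{j-1}^0$ for $j\ge2$, and $1-C_1\vep_N\le\tau_1\le1+\kappa$ for some $C_1>0$. If $y_j$ are orthonormal eigenvectors of $T$, then $\tau_j^0=\int\phi|\hat y_j|^2$ and $\sum_j|\hat y_j|^2=N$. Jensen's inequality gives the standard bound
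\begin{equation}\label{eq.jensen}
\frac1N\sum_jf(\tau_j^0)\le\int f(\phi)\qquad\text{for convex }f.
\end{equation}
Take $f(\tau)=(\tau-1+4C_1\vep_N)_+$ and use Lemma \ref{l5}(b). This yields a fixed $J$ with $\tau_J^0\le1-2C_1\vep_N$. Consequently,
\begin{equation}\label{eq.far}
\tau_1-\tau_j\ge\tfrac12(1-\tau_{j-1}^0)\ge C_1\vep_N,\qquad j>J.
\end{equation}

Pass to a subsequence along which $(\tau_1-\tau_j)/\vep_N$ and $\sqrt N(\tau_1-\tau_j)$ converge in $[0,\infty]$ for each $j\le J$. Let $k$ be the number of $j\le J$ for which the first limit is zero. Since $\delta_N=o(\vep_N)$, the second condition in \eqref{eq.cluster} holds.

The indices $k<j\le J$ contribute $O(1/(N\vep_N^2))=o(1)$ to $\Psi_N'(\tau_1)$. The terms with $j>J$ are uniformly integrable under the empirical measure, by \eqref{eq.far} and by \eqref{eq.jensen} with $f(\tau)=((1-\tau)^{-2}-M)_+$ and $M\to\infty$. Thus $\Psi_N'(\tau_1)\to\Psi'(1)>0$, and Lemma \ref{l4} applies. In it, $l=1$ exactly when $g_N\to\infty$.
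\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
If $t=\infty$, then $v$ and $\tilde v$ equal $\pm u+o_p(1)$. Hence $\cC(v,\tilde v)\prob2s(0,0)=\sigma^2$, and Lemma \ref{l1} applies.

Let $t<\infty$. A number $\zeta>\lambda_1(H)$ is less than $\lambda_1(H+t_Nuu')$ if and only if $t_Nu'(\zeta-H)^{-1}u>1$. Since $m_\zeta(0)$ is strictly decreasing in $\zeta$, Lemma \ref{l2} gives
\begin{equation}\label{eq.loc}
\lambda_1(H+t_Nuu')\prob\begin{cases}z,&t>t_c,\\ z_+,&t\le t_c,\end{cases}
\end{equation}
where $m_z(0)=1/t$. For $t>t_c$, up to sign and an error $o_p(1)$, $v$ is thus the unit vector in the direction of $(z-H)^{-1}u$, and similarly for $\tilde v$. Apply \eqref{eq.two}, using the case $f=1$, $\rho=1$ for the normalization:
\[
v'T(f)\tilde v\prob q\sum_{k\ge0}\rho^kB^kf(0)=:\int f\,d\pi_\rho,\qquad\frac1q=\sum_{k\ge0}B^k1(0).
\]
The finite measure $\pi_\rho$ has real Fourier coefficients, since $v'U_a\tilde v$ is real. By \eqref{eq.C} and the symmetry of $s$,
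\[
\cC(v,\tilde v)\prob2\iint s\,d\pi_\rho\,d\pi_\rho=2q^2\sum_{k,l\ge0}\rho^{k+l}B^{k+l}s_0(0).
\]
The integral of this over $0<\rho<1$ is $\sigma_t^2$, which is at least $2q^2s(0,0)>0$. Lemma \ref{l1} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
(a) First, $m=m_z$ is bounded uniformly in $z>z_+$. The argument for this is that of \cite{AEK}. From $zm=1+mSm$ and Lemma \ref{l2}, $\|m\|_2\le2/z_+$. If $0<|x-x'|=\delta\le1/2$, then \eqref{eq.qve} gives
\begin{align*}
\Big|\frac1{m(x)}-\frac1{m(x')}\Big|&\le C\sum_{a,b}|K(a,b)|\min(1,|a|\delta)\\
&\le C\delta\sum_{0\le n\le1/\delta}\bar R(n)\le C\sqrt{\delta\log(1/\delta)}.
\end{align*}
Take $x'$ to maximize $m$. Since $\int_0^{1/2}d\delta/(\delta\log(1/\delta))=\infty$, the $L^2$ bound forces $m\le C_0$, with $C_0$ independent of $z$. In particular, $t_c>0$.

Fix $t$ with $\limsup t_N<t<t_c$. Then
\[
(t-t_N)(u'v)^2\le\lambda_1(H+tuu')-\lambda_1(H)\prob0
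\]
by \eqref{eq.loc}. Hence $v'Hv\prob z_+$, and likewise $\tilde v'\tilde H\tilde v\prob z_+$.

The overlap of $v$ and $\tilde v$ is now controlled by coupling the two matrices, as in the two-replica bounds of spin glass theory. Fix $a\in\bbz$, $\rho<1$ and a small $\epsilon>0$. The test vectors $2^{-1/2}(v,\pm\tilde v)$ give
\begin{equation}\label{eq.replica}
\lambda_1\begin{pmatrix}H&\epsilon U_a\\ \epsilon U_a'&\tilde H\end{pmatrix}\ge z_++\epsilon|v'U_a\tilde v|-o_p(1).
\end{equation}
Let $h=(I-\rho B)^{-1}e^{\ii a\cdot}$. As operators, $B^k=Sm(mSm)^{k-1}m$. By Lemma \ref{l2}, its norm on $C(\bbt)$ is at most $\|s\|_\infty C_0^2$ for all $k\ge1$. Thus $h$ is bounded uniformly in $z$. For small $\epsilon$, the matrix function
\[
\Theta=\begin{pmatrix}1/m&-\epsilon h\\-\epsilon\bar h&1/m\end{pmatrix}
\quad\text{satisfies}\quad
\Theta^{-1}=\begin{pmatrix}m&\epsilon m^2h\\ \epsilon m^2\bar h&m\end{pmatrix}+O(\epsilon^2)
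\]
uniformly in $z$, and is positive definite.

Apply \eqref{eq.BBV} to the matrix in \eqref{eq.replica}, taking $M$ to be the inverse of the block Toeplitz matrix $T(\Theta)$. The blocks of $M$ have the entries of $\Theta^{-1}$ as symbols. By \eqref{eq.S}, the matrix on the right side of \eqref{eq.BBV} is within $O(\epsilon^2)+o(1)$ of a block Toeplitz matrix with diagonal symbols $1/m+Sm=z$ and off-diagonal symbol
\[
\epsilon(-h+e^{\ii a\cdot}+\rho Bh)=0.
\]
The left side of \eqref{eq.replica} is therefore at most $z+C\epsilon^2+o_p(1)$. Letting $z\downarrow z_+$ and then $\epsilon\downarrow0$ shows that $v'U_a\tilde v\prob0$. By \eqref{eq.C} and Lemma \ref{l1}, $\Var(\lambda_1)\to0$. Together with Theorem \ref{t2}, this gives threshold exponent $1/2$.

\smallskip
(b) Take $\phi=\phi_1$. Then $r>0$ and $\sum_{|j|>n}r(j)\le\sum_{2^kL>n}\omega_k$, which gives the stated bound on $\bar R$. By passing to subsequences, assume that $t_N$ converges in $[0,\infty]$. Since $t_c=0$, Theorem \ref{t2} covers a positive limit. By Lemma \ref{l6}, it remains to show that $g_N\to\infty$ when $t_N\to0$. Let $\tau_j$ and $\tau_j^0$ be as in the proof of that lemma.

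If $y$ is a unit vector with $\cE(y)\le C\vep_N$, then at least half the mass of $|\hat y|^2$ lies in $\{1-\phi\le2C\vep_N\}$, a set of measure $O(1/N)$. If moreover $y\ge0$, then $|\hat y|^2\le N(u'y)^2$, and hence
\begin{equation}\label{eq.overlap}
(u'y)^2\ge c.
\end{equation}
Using a Perron eigenvector of $T$ as a test vector for $D_\kappa$ now gives
\begin{equation}\label{eq.gap}
\tau_1-\tau_2\ge\tau_1-\tau_1^0\ge c\kappa.
\end{equation}

The term of $\Phi$ with $2N\le2^kL<4N$ shows that all entries of $T$ are at least $c_*\vep_N/N$, for some $c_*>0$. So $T_*=T-c_*\vep_Nuu'$ has non-negative entries. Its unit Perron eigenvector $y$ satisfies $\cE(y)\le\mu_N+c_*\vep_N$. By \eqref{eq.overlap} and interlacing,
\[
\tau_1^0\ge y'Ty=\lambda_1(T_*)+c_*\vep_N(u'y)^2\ge\tau_2^0+c\vep_N.
\]
Thus $\tau_1-\tau_2\ge c\vep_N-\kappa$. Combined with \eqref{eq.gap}, this gives $g_N\ge c\log^\gamma N\to\infty$.
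\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
An exponent $\nu<1/2$ is excluded by Theorem \ref{t2}. If $\theta_N=o(1/N)$, then $|\lambda_1-\lambda_1(W)|\le2N\theta_N\to0$. So \eqref{FK} holds for all such sequences or for none, which excludes $\nu>1$. Theorem \ref{t3}(a) supplies $\nu=1/2$.

For the remaining exponents, take $\gamma=1$. As in the previous proof, only the case $t_N\to0$ needs attention, and there $\kappa\asymp\sqrt N\theta_N$. The functions $\phi_2$ and $\phi_3$ have period $\pi$. For even $N$, the matrix $T$ thus splits into two equal blocks, and
\begin{equation}\label{eq.tie}
\tau_2\ge\tau_2^0=\tau_1^0=1-\mu_N.
\end{equation}

For $\nu=1$, take $\phi=\phi_2$. The entries of $T$ are non-negative, so \eqref{eq.gap} holds, and $g_N\to\infty$ if $N\theta_N\to\infty$. If $N\theta_N\to0$, then \eqref{eq.tie} gives $g_N\le\sqrt N\kappa\to0$ along even $N$. Lemma \ref{l6} yields both conclusions.

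For $1/2<\nu<1$, take $\phi=\phi_3$ and $\beta=\nu-1/2$. By Lemma \ref{l5}(c),
\[
\tau_1\ge u'D_\kappa u\ge1-CN^{-\beta}+\kappa/4,\qquad\tau_2\le1.
\]
Hence $g_N\to\infty$ if $N^\nu\theta_N\to\infty$.

Suppose finally that $N^\nu\theta_N\to0$, that is, $\kappa=o(N^{-\beta})$. The sequence $\mu_N$ is non-negative and non-increasing, so $\mu_N-\mu_{N+2}\le1/N$ for infinitely many even $N$. It suffices to show that $g_N\to0$ along these.

By \eqref{eq.peak}, $1-\phi(x)\ge c|x|^\beta$ for $|x|\le\pi/4$. Also, $(1-\phi)^{-1}$ is integrable. The Cauchy--Schwarz inequality gives, for all $y\in\bbr^N$,
\begin{equation}\label{eq.cap}
(\one'y)^2\le\cE(y)\int\frac{N^2F_N}{1-\phi}\le CN^{1+\beta}\cE(y).
\end{equation}
Let $y$ be a unit top eigenvector of $D_\kappa$, and define
\[
y^\pm=\tfrac12\big((y,0,0)\pm(0,0,y)\big)\in\bbr^{N+2}.
\]
Their Fourier transforms have moduli $|\cos x||\hat y|$ and $|\sin x||\hat y|$. Thus
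\[
\cE(y^+)+\cE(y^-)=\cE(y),\qquad\|y^+\|^2+\|y^-\|^2=1,\qquad\one'y^+=\one'y.
\]
Since $0\preceq I-T^{1/2}\preceq I-T\preceq I$, one has $|u'(I-T^{1/2})y|^2\le\cE(y)$. Applying \eqref{eq.cap} to $y^+$ gives, for large $N$,
\[
\kappa(u'T^{1/2}y)^2\le2\kappa(u'y)^2+2\kappa\cE(y)\le\tfrac14\cE(y^+)+2\kappa\cE(y).
\]
Now $\mu_N\ge1-\tau_1=\cE(y)-\kappa(u'T^{1/2}y)^2$. It follows that $\cE(y)\le2\mu_N=O(\vep_N)$, and that
\begin{equation}\label{eq.final}
1-\tau_1\ge\cE(y^-)-2\kappa\cE(y)\ge\mu_{N+2}(1-\|y^+\|^2)-O(\kappa\vep_N).
\end{equation}

To bound $\|y^+\|^2=\int\cos^2x\,|\hat y|^2$, fix $\beta<\beta'<1/2$. The set $\{1-\phi\ge N^{-\beta'}\}$ contributes $O(N^{\beta'}\vep_N)$. By \eqref{eq.peak}, every other point is within $O(N^{-2\beta'})$ of $\pm\pi/2$, or within $O(N^{-\beta'/\beta})$ of $0$ or $\pi$. Points of the first kind contribute $O(N^{-4\beta'})$ because of the cosine. Those of the second kind contribute $O(N^{1-\beta'/\beta})$ because $|\hat y|^2\le N$. Hence $\|y^+\|^2=O(N^{-c})$.

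Therefore \eqref{eq.final} gives $1-\tau_1\ge\mu_N-o(N^{-1/2})$. By \eqref{eq.tie}, $g_N\to0$, and Lemma \ref{l6} completes the proof.
\end{proof}

\begin{remark}
The proofs exhibit two ways in which \eqref{FK} can fail. In Theorem \ref{t3}(a), the fluctuations vanish. In the examples with $\nu>1/2$, they remain of order one, but along a subsequence they follow the law \eqref{eq.law} with $l\ge2$. In the first case, the limit law after rescaling is not identified here, nor is the behaviour at $t=t_c$.
\end{remark}

\end{document}
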